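# THE GEOMETRY OF MIXTURE RISK: MAXIMUM LIKELIHOOD AND THE LOCAL MINIMAX BOUND

Claude

*Autonomous unpublished manuscript*

> The squared Hellinger risk of the nonparametric maximum likelihood estimator of a mixture density is compared with the best possible risk, without computing either. The atomic family is required to have likelihood sets with polynomial covering numbers, as do Lipschitz families with a bounded Euclidean parameter and Vapnik–Chervonenkis families. Suppose the atomic densities are bounded by a constant multiple of the true mixture, and consider the Hellinger ball about that mixture whose radius is the error of maximum likelihood. Apart from a term of order $(\log n)^6/n$, no estimator can improve on that risk throughout the ball by more than a factor of order $(\log n)^3$. For unbounded ratios the result holds with an explicit remainder, and some remainder is shown to be necessary. Under bounded ratios, any rate $n^{-a}(\log n)^b$ with $\frac12<a<1$ that some estimator attains over the model is attained by maximum likelihood with no logarithmic loss. The proofs rest on a design problem posed on the likelihood set.

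*Key words and phrases.* Mixture, maximum likelihood, local minimax risk, optimal design.

**1. Introduction.** Lindsay (1983) derived the existence, support size and uniqueness of the mixture maximum likelihood estimator from the convex hull of the likelihood set, and he drew a parallel with optimal design. Here the same two ingredients are applied to a statistical question: in a general mixture model, can any other method be much more accurate? The usual approach takes one kernel at a time, bounds the risk of the estimator, and then seeks a matching lower bound. We show instead that a single design problem controls both sides.

Let $\{f_\theta:\theta\in\Omega\}$ be jointly measurable densities with respect to a sigma-finite measure, and let $\mathcal F$ be the set of all mixtures $f_Q=\int f_\theta\,dQ(\theta)$. The sample $X_1,\dots,X_n$ is drawn from $f_0\in\mathcal F$, whose law is $P_0$. We write $\hat f=f_{\hat Q}$ for any measurable estimator that is positive at the data and satisfies

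$$\sup_\theta D(\theta;\hat Q)\le 1,\qquad D(\theta;Q)=\sum_i\{f_\theta(X_i)/f_Q(X_i)-1\}.\tag{1.1}$$

Every exact maximizer of the likelihood qualifies (Lindsay, 1983, Theorem 4.1), as does an algorithm stopped by this rule. The loss is $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. The minimax risk over a class $\mathcal C$ is

$$R_n(\mathcal C)=\inf_{\tilde f}\sup_{f\in\mathcal C}E_fH^2(\tilde f,f).$$

General upper bounds for $\hat f$ in terms of bracketing or uniform entropy are due to Wong and Shen (1995) and van de Geer (1996). Whether they are optimal must be checked model by model. For normal location mixtures with sub-Gaussian mixing laws, Wang and Li (2026) showed that $\hat f$ attains the minimax rate. Zhang and Volgushev (2026) proved adaptation to finite normal and Poisson mixtures, and local adaptation is also the subject of the preprint arXiv:2612.29396. Compton *et al.* (2026) found the optimal risk for mixtures of $M$ known densities in the worst case over those densities. Convexity alone is not enough, since minimum contrast estimators over convex sets can miss the minimax rate by a power of $n$ (Birgé and Massart, 1993; Chatterjee, 2014).

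The closest precedent known to us is L. Zhang (2013). For Gaussian regression over an $\ell_1$ ball with an arbitrary design matrix, he used Kolmogorov widths to construct an estimator within a logarithm of the global minimax risk. Our splitting of a convex hull into a low-dimensional part and a thin remainder follows that idea. The new points are that the comparison is local at the true mixture, and that it concerns the likelihood estimator itself under Hellinger loss.

**2. The likelihood set and the risk.** Let $F$ be a finite measurable function with $f_\theta\le F$ for all $\theta$. To avoid outer expectations, assume that each $f_\theta$ is the pointwise limit of a sequence from a fixed countable subfamily. Rational finite mixtures of that subfamily then approximate any mixture, both in $L_1$ and at any finitely many points. Suprema may be taken over these.

Let $N$ be the least integer, not smaller than $\max(n,3)$, such that for any $2n$ points the normalized likelihood set

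$$\{(f_\theta(x_i)/F(x_i))_{i\le 2n}:\theta\in\Omega\}\qquad(0/0=0)$$

can be covered by $N$ cubes of side $n^{-3}$. Put $\ell=\log N$. The theorems hold for every value of $\ell$, and they are informative when it is small:

- If $\Omega\subset\mathbb R^p$ is bounded and $f_\theta/F$ is uniformly Lipschitz in $\theta$, then $\ell=O(\log n)$.
- If the family is a VC-subgraph class, then $\ell=O(\log n)$ by Sauer's lemma.
- For $M$ arbitrary densities, $\ell\le\log\max(M,n,3)$.

Write $\mathcal F(f_0,r)=\{f\in\mathcal F:H(f,f_0)\le r\}$ and $\mathcal F_B=\{f\in\mathcal F:F\le Bf\}$.

THEOREM 2.1. *There is an absolute constant $C$ with the following property. For any $n$, any $f_0\in\mathcal F$ and any $B\ge1$, the risk $\rho^2=EH^2(\hat f,f_0)$ satisfies*

$$\rho^2\le C\Big\{\ell^3R_n\big(\mathcal F(f_0,\rho)\big)+\frac{B\ell^6}{n}+P_0(F>Bf_0)\Big\}.\tag{2.1}$$

The competing estimators in (2.1) are told the ball in which the density lies. Thus, above the level of the last two terms, maximum likelihood is inaccurate only where the problem is locally hard for every method. The last term vanishes when $f_0\in\mathcal F_B$. If $F/f_0$ has a finite $q$th moment under $P_0$, a suitable $B$ makes the last two terms $O\{(\ell^6/n)^{q/(q+1)}\}$. Section 8 shows that a term of order $B/n$ is unavoidable.

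For polynomial rates the logarithmic factor can be removed.

THEOREM 2.2. *Let $\frac12<a<1$ and $B\ge1$. With $C$ depending only on $a$ and $B$,*

$$\sup_{f_0\in\mathcal F_B}EH^2(\hat f,f_0)\le C\Big\{\sup_{m\ge n}(m/n)^aR_m(\mathcal F_{2B})+\frac{\ell^{8a/(2a-1)}}{n}\Big\}.\tag{2.2}$$

*In particular, suppose that $\ell=O(\log n)$ and that some estimator has risk $O\{n^{-a}(\log n)^b\}$ uniformly on $\mathcal F_{2B}$. Then $\hat f$ has risk of that order uniformly on $\mathcal F_B$.*

The second statement follows by using (2.2) with an exponent strictly between $\frac12$ and $a$.

The minimax risk can also be read from the observed likelihood set. Fix any $g\in\mathcal F$, and discretize the vectors $(f_\theta(X_i)/g(X_i)-1)_{i\le n}$ as in Section 5. Let $\hat d$ be their design dimension, defined in Section 3, with $\Pi$ the full simplex. This is a statistic.

THEOREM 2.3. *Suppose $\mathcal F=\mathcal F_B$. Under any $f_0\in\mathcal F$, with probability at least $1-n^{-2}$,*

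$$\hat d/(C\ell)-C\ell^3\le nR_n(\mathcal F)\le C(\ell\hat d+\ell^3),$$

*where $C$ depends only on $B$.*

EXAMPLE 1. Let $f_\theta(x)=k(x-\theta)$ on $\mathbb R^p$, with $\Omega$ bounded and $\log k$ Lipschitz. This includes the Laplace, logistic and Student kernels. Then $\ell=O(\log n)$ and $\mathcal F=\mathcal F_B$ for some $B$, so the three theorems apply at every mixing distribution. The same is true of the mixed logit model with bounded covariates and coefficients. It is also true of the discontinuous random coefficient model

$$P_\theta(Y=1\mid Z=z)=\eta+(1-2\eta)1\{\theta_0+\theta_1^Tz\ge0\},\qquad 0<\eta<\tfrac12,$$

for every distribution of $Z$.

EXAMPLE 2. In multivariate current status data one observes $Z$, here uniform on $[0,1]^p$ with $p\ge2$, and the indicators $1\{\theta_k\le Z_k\}$, where $\theta\in\mathbb R^p$. With $F=1$, the class $\mathcal F_B$ consists of the laws whose $2^p$ conditional cell probabilities are all at least $1/B$. Distribution functions on the cube have $L_2$ entropy $O\{\delta^{-1}\log^{p-1/2}(1/\delta)\}$ (Blei, Gao and Li, 2007). Inequality (5.4) below then bounds $R_n(\mathcal F_{2B})$ by a multiple of $n^{-2/3}(\log n)^{(2p-1)/3}$. Theorem 2.2 transfers this rate to $\hat f$ on $\mathcal F_B$. The bracketing analysis of Gao and Wellner (2013), under different conditions on the truth, gives the logarithmic exponent $(5p-4)/3$.

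Until Section 7, $c$ and $C$ denote positive absolute constants that may change from line to line. The Euclidean norm is $|\cdot|$, and $\varepsilon$ is a vector of independent fair signs. We cite Boucheron, Lugosi and Massart (2013) as BLM.

**3. A design problem.** Let $v_j$ be nonzero vectors in $\mathbb R^n$, at most $N$ in number, and let $V$ be the matrix with these columns. Let $\Pi$ be a nonempty compact convex set of probability vectors $\pi=(\pi_j)$. The following equivalence theorem is a regularized and constrained form of the determinant construction of Lewis (1978).

THEOREM 3.1. *There are $\bar\pi\in\Pi$ and a positive definite matrix $A$ such that, with*

$$\kappa_j=|Av_j|,\qquad u_j=Av_j/\kappa_j,\qquad d=\sum_j\bar\pi_j\kappa_j,$$

*we have*

$$\sum_j\bar\pi_j\kappa_j\,u_ju_j^T=I-A^2,\tag{3.1}$$

$$\sum_j\pi_j\kappa_j\le d\quad\text{for all }\pi\in\Pi.\tag{3.2}$$

PROOF. The function

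$$\sum_j\pi_j|Av_j|+\tfrac12\operatorname{tr}A^2-\log\det A$$

is linear in $\pi$ and strictly convex in $A$. It tends to infinity, uniformly in $\pi$, as an eigenvalue of $A$ tends to zero or infinity. By the minimax theorem it has a saddle point $(\bar\pi,A)$, maximal in $\pi$ and minimal in $A$. Maximality gives (3.2).

Put $M=\sum\bar\pi_jv_jv_j^T/\kappa_j$. Differentiation in $A$ gives $AM+MA=2(A^{-1}-A)$. In an eigenbasis of $A$ one sees that the only solution is $M=A^{-2}-I$. Multiplying by $A$ on both sides gives (3.1). □

The matrix $A$ at the saddle point is unique, and (3.1) gives $d=\operatorname{tr}(I-A^2)$. We call $d$ the *design dimension*.

COROLLARY 3.2. (a) *There is a subspace $\mathcal E$ of dimension at most $2d$ such that the components orthogonal to $\mathcal E$ satisfy $|v_j^\perp|\le\sqrt2\,\kappa_j$.*

(b) *Put $T=(I+A)^{-1}$, and define a linear map on signed weight vectors by*

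$$(Sx)_j=x_j-\bar\pi_j\langle Tu_j,AVx\rangle.$$

*Then $VSx=AVx$.*

PROOF. By (3.1) the eigenvalues of $A^2$ lie in $(0,1]$. For (a), let $\mathcal E$ be spanned by the eigenvectors whose eigenvalue is below $\frac12$. For (b), equation (3.1) gives $\sum\bar\pi_jv_ju_j^T=A^{-1}(I-A^2)$. Hence $VSx=Vx-A^{-1}(I-A)AVx=AVx$. □

Part (b) is what makes the argument local. Adding weight to a few atoms may move a mixture a long way. The map $S$ cancels the large part of this movement by proportional changes in the weights $\bar\pi_j$.

**4. Inequalities.** A small design dimension limits the ability of the hull to fit noise.

LEMMA 4.1. *Let $h$ be a 1-Lipschitz function, applied coordinatewise. Suppose that $|v_j|\le2n^{3/2}$ for all $j$ and $|h(V\pi)|\le\tau$ for all $\pi\in\Pi$. Then*

$$E\sup_{\pi\in\Pi}\langle\varepsilon,h(V\pi)\rangle\le C\big(\tau\sqrt{d\ell}+d\sqrt\ell+1\big).$$

PROOF. Cover the ball of radius $2n^{3/2}$ in $\mathcal E$ by at most $(5n^2)^{2d}$ balls of radius $n^{-1/2}$. Divide $\Pi$ into pieces according to the ball that contains the projection of $V\pi$. On the piece with center $y$, replacing $V\pi$ by $y+(V\pi)^\perp$ changes the inner product by at most 1.

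The contraction principle (BLM, Theorem 11.6) says that applying 1-Lipschitz maps to the coordinates cannot increase such an expected supremum. By (3.2) and Corollary 3.2(a), the expected supremum over one piece is therefore at most

$$1+E\sup_\Pi\langle\varepsilon,(V\pi)^\perp\rangle\le1+d\,E\max_j|\langle\varepsilon,v_j^\perp/\kappa_j\rangle|\le1+Cd\sqrt\ell.$$

The original supremum over each piece is a convex $\tau$-Lipschitz function of $\varepsilon$. It exceeds its mean by $x$ with probability at most $\exp(-x^2/8\tau^2)$ (BLM, Theorem 6.10). Taking the maximum over the pieces thus adds at most $C\tau\sqrt{d\ell}$. □

A large design dimension produces many well separated mixtures near $V\bar\pi$. The sampling scheme in the next proof is borrowed from the approximation of zonoids (Bourgain, Lindenstrauss and Milman, 1989).

LEMMA 4.2. *Suppose $d\ge6400$, and let numbers $b_j\ge0$ be given. There is a nonnegative vector $w^0$ with*

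$$\sum w^0_j\le6,\qquad\sum w_j^0b_j\le6\sum\bar\pi_jb_j,\qquad|V(w^0-\bar\pi)|^2\le d/\ell,$$

*and with the following property. For every $U\subset\{1,\dots,n\}$ of size at most $d/40$, there are at least $e^{d/1000}$ vectors $w^k$, $k\ge1$, such that*

$$|w^k_j-w^0_j|\le w^0_j\ \text{ for all }j,\qquad|V(w^k-w^0)|^2\le d/\ell,$$

$$\sum_{i\notin U}\{V(w^k-w^{k'})\}_i^2\ge cd/\ell\qquad(k\ne k').$$

PROOF. Let $m=\lceil800\ell d\rceil$ and $L=m/d$. Draw $J_1,\dots,J_m$ independently with $P(J=j)=\bar\pi_j\kappa_j/d$. With $e_j$ the coordinate vectors, put

$$\xi=\frac1L\sum_t\frac{e_{J_t}}{\kappa_{J_t}},\qquad z=AV(\xi-\bar\pi)=\frac1L\sum_t(u_{J_t}-Eu_J).$$

Then $E\xi=\bar\pi$ and $E|z|^2\le d/L$. By (3.1), $\sum_tEu_{J_t}u_{J_t}^T\preceq LI$.

Since $|Tu_j|\le1$, Bernstein's inequality gives $P(|\langle Tu_j,z\rangle|>\frac12)\le2e^{-3L/32}$ for each $j$. The matrix Chernoff inequality (Tropp, 2015, Theorem 5.1.1) bounds the expected largest eigenvalue of $\sum_tu_{J_t}u_{J_t}^T$ by $(e-1)L+\log n\le2L$. Using Markov's inequality four times, we can therefore fix a draw for which

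$$\max_j|\langle Tu_j,z\rangle|\le\tfrac12,\qquad\sum_tu_{J_t}u_{J_t}^T\preceq20LI,\qquad|z|^2\le10d/L,$$

$$\sum\xi_j\le10,\qquad\sum\xi_jb_j\le10\sum\bar\pi_jb_j.$$

Set $w^0=\bar\pi+\frac12S(\xi-\bar\pi)$. Then $V(w^0-\bar\pi)=z/2$ and

$$\tfrac12\xi_j+\tfrac14\bar\pi_j\le w_j^0\le\tfrac12\xi_j+\tfrac34\bar\pi_j.\tag{4.1}$$

This proves the assertions about $w^0$.

For independent fair signs $\sigma_t$, define

$$\xi^\sigma=\frac1L\sum_t\frac{\sigma_te_{J_t}}{\kappa_{J_t}},\qquad z^\sigma=\frac1L\sum_t\sigma_tu_{J_t},\qquad w^\sigma=w^0+\tfrac12S\xi^\sigma.$$

Then $V(w^\sigma-w^0)=z^\sigma/2$, and Hoeffding's inequality gives

$$P(\langle y,z^\sigma\rangle\ge x)\le\exp\{-Lx^2/(40|y|^2)\}.\tag{4.2}$$

Let $z_*^\sigma$ be $z^\sigma$ with the coordinates in $U$ set to zero. The mean of $|z^\sigma_*|^2$ is at least $(m-20L|U|)/L^2\ge d/(2L)$. Its variance is at most $2m\cdot20L/L^4=40d/L^2$. Also $E|z^\sigma|^2=d/L$.

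Call $\sigma$ good if

$$\max_j|\langle Tu_j,z^\sigma\rangle|\le\tfrac12,\qquad|z^\sigma|^2\le4d/L,\qquad|z_*^\sigma|^2\ge d/(4L).$$

These conditions fail with probabilities at most $2N^{-4}$, $1/4$ and $640/d$, so at least half of the sign vectors are good. For good $\sigma$, (4.1) gives $|w_j^\sigma-w_j^0|\le\frac12\xi_j+\frac14\bar\pi_j\le w_j^0$.

Finally let $y=z_*^{\sigma'}$ with $\sigma'$ good. If $|z_*^\sigma-y|\le\frac14\sqrt{d/L}$, then $\langle y,z^\sigma\rangle\ge|y|^2/2$. By (4.2) this event has probability at most $e^{-d/640}$. A maximal $\frac14\sqrt{d/L}$-separated set of good vectors $z_*^\sigma$ therefore has at least $\frac12e^{d/640}\ge e^{d/1000}$ members. □

**5. From the sample to the population.** This section collects the statistical tools. Put $\phi_f=f/(f+f_0)-\frac12$, a transformation used for convex models by van de Geer (1996), and let

$$W(r)=E\sup_{f\in\mathcal F(f_0,r)}\sum_i\varepsilon_i\phi_f(X_i).$$

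LEMMA 5.1. *If $nr^2\ge C\ell$ and $W(r)\le nr^2/20$, then $EH^2(\hat f,f_0)\le2r^2$.*

PROOF. Integrating (1.1) against the true mixing distribution gives $\sum f_0(X_i)/\hat f(X_i)\le n+1$. By Jensen's inequality, $\sum\phi_{\hat f}(X_i)\ge-\frac14$. Since $\phi_f$ is concave in $f$, the same bound holds along the segment from $f_0$ to $\hat f$. Moreover

$$P_0\phi_f=-\frac14\int\frac{(f-f_0)^2}{f+f_0}\le-\frac14H^2(f,f_0),\qquad P_0\phi_f^2\le H^2(f,f_0).$$

Let $Z$ be the supremum of $\sum\{\phi_f(X_i)-P_0\phi_f\}$ over $\mathcal F(f_0,r)$. If $H(\hat f,f_0)>r$, the segment contains a point at distance $r$, so $Z\ge nr^2/5$. Symmetrization gives $EZ\le2W(r)\le nr^2/10$. Bousquet's inequality (BLM, Theorem 12.5) gives

$$P(Z\ge EZ+x)\le\exp\{-x^2/(2nr^2+4EZ+2x/3)\}.$$

Hence $EH^2(\hat f,f_0)\le r^2+2e^{-cnr^2}\le2r^2$. □

Now fix $1\le B\le n$ and let $G=\{f_0>0,\ F\le Bf_0\}$. Define

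$$v_f=(f/f_0-1)1_G,\qquad s_f=\sqrt{2+v_f}.$$

Boldface will denote the vectors of values at the sample. Let $h(v)=\frac12-1/(2+v)$ for $v\ge-1$, and $h(v)=-\frac12$ for $v<-1$. Then $h$ is 1-Lipschitz, $\phi_f=h(v_f)$ on $G$, and $|h(v_f)|\le2|s_f-s_{f_0}|$. Pointwise comparison of the integrands gives

$$P_0(s_f-s_g)^2\le H^2(f,g),\qquad H^2(f,f_0)\le6P_0(s_f-s_{f_0})^2+\int_{G^c}(f+f_0).\tag{5.1}$$

Given at most $2n$ points, we can split $\Omega$ into at most $N$ nonempty measurable cells $\Omega_j$, on each of which every $v_{f_\theta}(x_i)$ varies by at most $n^{-2}$. For a sample of size $n$, choose nonzero vectors $v_j$ within $n^{-2}$, in each coordinate, of all $\mathbf v_{f_\theta}$ with $\theta\in\Omega_j$. Then $|v_j|\le2n^{3/2}$. With $\pi(Q)=(Q(\Omega_j))_j$, we have

$$\|\mathbf v_{f_Q}-V\pi(Q)\|_\infty\le n^{-2}.\tag{5.2}$$

The next lemma uses Maurey's sampling argument (Pisier, 1981), much as Rudelson and Vershynin (2008) did for restricted isometries.

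LEMMA 5.2. *With probability at least $1-n^{-2}$, the following hold for all $f,g\in\mathcal F$:*

$$|\mathbf s_f-\mathbf s_g|^2\le C\{nP_0(s_f-s_g)^2+B\ell^3\},\qquad nP_0(s_f-s_g)^2\le C\{|\mathbf s_f-\mathbf s_g|^2+B\ell^3\}.\tag{5.3}$$

PROOF. Fix $2n$ points and $1/n\le\gamma\le\sqrt B$. At these points $1+v_f$ is within $n^{-2}$ of a convex combination $y$ of at most $N$ fixed vectors in $[0,B]^{2n}$. Let $\tilde y$ be the average of $k$ independent draws from that combination, and put $\eta=B\log(8n)/k$. By Bernstein's inequality, with positive probability $|\tilde y_i-y_i|\le\sqrt{2y_i\eta}+\eta$ for all $i$. This implies $|\sqrt{1+\tilde y_i}-\sqrt{1+y_i}|\le3\sqrt\eta$.

Take $k=\lceil36B\log(8n)/\gamma^2\rceil$. It follows that the functions $s_f$ have a uniform $\gamma$-cover on these points of size at most $K_\gamma=\exp(CB\ell^2/\gamma^2)$.

Write $\Delta=|s_f-s_g|$, let $P_n$ be the empirical measure, and put

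$$Z_\gamma=n\sup_{f,g}\{P_n(\Delta>5\gamma)-3P_0(\Delta>\gamma)\}.$$

By Jensen's inequality, $Ee^{Z_\gamma/2}$ does not decrease when $P_0$ is replaced by the empirical measure of a second sample $X'$. Condition on the unordered pairs $\{X_i,X_i'\}$. The cover supplies at most $K_\gamma^2$ subsets of the $2n$ points such that, for each $f,g$, one of them lies between $\{\Delta>5\gamma\}$ and $\{\Delta>\gamma\}$.

For a fixed subset, each pair contributes to the exponential moment a factor $1$, $e^{-1}$ or $(e^{1/2}+e^{-3/2})/2$. None of these exceeds 1, so $Ee^{Z_\gamma/2}\le K_\gamma^2$. The same argument applies with $P_n$ and $P_0$ interchanged.

Let $\gamma$ run over the at most $C\ell$ values $2^i/n$ in $[1/n,\sqrt B]$. With probability at least $1-n^{-2}$, both suprema are at most $CB\ell^2/\gamma^2$ for all these values. Since $\Delta\le\sqrt B$,

$$\Delta^2\le25n^{-2}+100\sum_\gamma\gamma^21\{\Delta>5\gamma\},\qquad\sum_\gamma\gamma^21\{\Delta>\gamma\}\le\tfrac43\Delta^2.$$

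Summing over $\gamma$ proves (5.3). □

A sample satisfying (5.3) will be called *regular*.

Two standard facts connect entropy with risk; see Yang and Barron (1999), and Shrotriya and Neykov (2022) for convex classes. First, if every member of $\mathcal C$ has Kullback–Leibler divergence at most $\delta^2$ from one of $M$ fixed densities, then

$$R_n(\mathcal C)\le\delta^2+n^{-1}\log M.\tag{5.4}$$

The second is a form of Fano's inequality.

LEMMA 5.3. *Let $\mathcal C$ be a convex set of densities lying between $g_0/\beta$ and $\beta g_0$, where $g_0$ is a density. Measure distance by $\|f-g\|^2=\int(f-g)^2/g_0$. If $R_m(\mathcal C)<\delta^2/(32\beta)$, then for every $\delta'\ge\delta$, each ball of radius $2\delta'$ in $\mathcal C$ is covered by at most $\exp(32\beta m\delta^2+2)$ balls of radius $\delta'$ centered in $\mathcal C$.*

PROOF. Take a maximal $\delta'$-separated subset of the ball, and shrink it toward one of its points by the factor $\delta/\delta'$. The new points lie in $\mathcal C$. Their pairwise Hellinger distances are at least $\delta/(2\sqrt\beta)$, and their pairwise divergences are at most $16\beta\delta^2$. If there were more points than stated, Fano's inequality would give every test among them an error probability of at least $\frac12$. This would force $R_m(\mathcal C)\ge\delta^2/(32\beta)$. □

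**6. The local comparison.**

PROOF OF THEOREM 2.1. Put $r=\rho/2$. We may assume that

$$nr^2\ge C_0B\ell^6,\qquad P_0(G^c)\le r^2/C_0,\tag{6.1}$$

since otherwise (2.1) holds. Here $C_0$ is a large absolute constant, chosen last. In particular $B\le n$. We shall show that $R_n(\mathcal F(f_0,r))\ge cr^2/\ell^3$.

STEP 1. *The design dimension is large.* Since $\rho^2>2r^2$, Lemma 5.1 gives $W(r)>nr^2/20$. Observations outside $G$ contribute at most $nP_0(G^c)$ to $W(r)$, and irregular samples contribute at most 1. We can therefore fix a regular sample with

$$E_\varepsilon\sup_{f\in\mathcal F(f_0,r)}\langle\varepsilon,h(\mathbf v_f)\rangle\ge nr^2/40.$$

The set $\{\pi(Q):f_Q\in\mathcal F(f_0,r)\}$ is convex. Choose in it a finite $n^{-3}$-net for the sum of absolute differences, and let $\Pi$ be the convex hull of this net. By (5.2), each $\mathbf v_f$ in the supremum is within $3n^{-2}$, in each coordinate, of some $V\pi$ with $\pi\in\Pi$. By (5.1)–(5.3), $|h(V\pi)|^2\le Cnr^2$ on $\Pi$. Lemma 4.1 now yields

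$$d\ge cnr^2/\ell.\tag{6.2}$$

STEP 2. *Construction of mixtures in the ball.* Choose $\bar Q$ with $\pi(\bar Q)=\bar\pi$ and $\bar f=f_{\bar Q}\in\mathcal F(f_0,r)$. Let $g_j$ be the mixture given by $\bar Q$ conditioned on $\Omega_j$, or any atomic density from that cell if $\bar\pi_j=0$. Apply Lemma 4.2 with $b_j=\int_{G^c}g_j$. Note that

$$\sum\bar\pi_jb_j=\int_{G^c}\bar f\le2r^2+2P_0(G^c)\le3r^2.$$

Let $t^2=\min(1,nr^2/d)$ and $0<\lambda\le\frac1{12}$. For $w=w^0$, or any $w^k$ that the lemma may supply, define

$$f[w]=f_0+\lambda\sum_j\{(1-t)\bar\pi_j+tw_j\}(g_j-f_0).$$

This is a mixture, because $w\ge0$ and $\sum w_j\le12$. Up to $Cn^{-2}$ in each coordinate,

$$\mathbf v_{f[w]}=\lambda\mathbf v_{\bar f}+\lambda tV(w-\bar\pi).\tag{6.3}$$

The first term on the right is the vector of a member of $\mathcal F(f_0,r)$. The second has length at most $2\sqrt n\,r$. Since $s_f$ is a Lipschitz function of $v_f$,

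$$|\mathbf s_{f[w]}-\mathbf s_{f_0}|^2\le Cnr^2.\tag{6.4}$$

The choice of the $b_j$ gives $\int_{G^c}f[w]\le Cr^2$. Hence (5.3) and (5.1) give $H^2(f[w],f_0)\le Cr^2$ when $\lambda=\frac1{12}$. By convexity of $H^2$, a smaller absolute constant $\lambda$ puts every $f[w]$ in $\mathcal F(f_0,r)$. Fix this $\lambda$.

Write $g_*=f[w^0]$. Since $6\lambda\le1-6\lambda$,

$$|f[w^k]-g_*|\le\lambda t\sum_jw_j^0(g_j+f_0)\le g_*.$$

Thus the densities $f^k=(f[w^k]+g_*)/2$ lie in $\mathcal F(f_0,r)$, and between $g_*/2$ and $2g_*$.

STEP 3. *Separation.* Let $U$ be the set of indices with $v_{g_*}(X_i)>C_1\ell$. By (6.4), $|U|\le Cnr^2/(C_1\ell)$. By (6.2), this is at most $d/40$ for a suitable absolute constant $C_1$. Take the vectors $w^k$ that Lemma 4.2 provides for this $U$.

At sample points outside $U$ we have $s_{f^k}^2\le C\ell$, and so

$$|s_{f^k}-s_{f^{k'}}|\ge c\,\ell^{-1/2}|v_{f^k}-v_{f^{k'}}|.$$

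Since $t^2d\ge cnr^2/\ell$, equation (6.3) and Lemma 4.2 give

$$|\mathbf s_{f^k}-\mathbf s_{f^{k'}}|^2\ge ct^2d/\ell^2-C\ge cnr^2/\ell^3.$$

By (6.1) this dominates the term $B\ell^3$ in (5.3). Therefore $H^2(f^k,f^{k'})\ge cr^2/\ell^3$ for $k\ne k'$.

STEP 4. *The lower bound.* Let $\mathcal C\subset\mathcal F(f_0,r)$ be the convex hull of the $f^k$. We use Lemma 5.3 with $g_0=g_*$ and $\beta=2$. In its norm, $\mathcal C$ has diameter at most $6r$. If $\delta=c_1r\ell^{-3/2}$ with $c_1$ small, the $f^k$ are more than $2\delta$ apart.

Suppose that $R_n(\mathcal C)<\delta^2/64$. Applying the lemma at each dyadic radius between $\delta$ and $6r$, we obtain

$$\frac{cnr^2}{\ell}\le\frac d{1000}\le C\Big(\frac{c_1^2nr^2}{\ell^3}+1\Big)\log\frac{C\ell}{c_1}.$$

This is false if $c_1$ is chosen small enough and then $C_0$ large enough. Hence $R_n(\mathcal F(f_0,\rho))\ge R_n(\mathcal C)\ge c\rho^2/\ell^3$. □

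**7. Exact rates and the design dimension.** Constants may now depend on $a$ and $B$, so we may assume $B\le n$. Let $f_0\in\mathcal F_B$ and $\|f-g\|^2=\int(f-g)^2/f_0$. Since $1\le s_f\le\sqrt{1+B}$, a regular sample satisfies

$$|\mathbf v_f-\mathbf v_g|^2\le C(n\|f-g\|^2+\ell^3),\qquad n\|f-g\|^2\le C(|\mathbf v_f-\mathbf v_g|^2+\ell^3).\tag{7.1}$$

PROOF OF THEOREM 2.2. Let $\rho^2$ now denote the expression in braces in (2.2). We may assume $\rho\le1$. Put

$$k=n\rho^2,\qquad\alpha=2/a-2\in(0,2),\qquad\omega=\ell^{-2/(2a-1)}.$$

Then $k\ge\ell^4/\omega^2$.

The class $(\mathcal F+f_0)/2$ is contained in $\mathcal F_{2B}$ and satisfies the ratio condition of Lemma 5.3 with $g_0=f_0$ and $\beta=2B$. For $\delta\le\rho$, its risk condition holds with $m=\lceil Cn(\rho/\delta)^{2/a}\rceil$. So for every $\delta>0$, a ball of radius $2\delta$ in $\mathcal F$ is covered by $\exp[Ck\max\{1,(\rho/\delta)^\alpha\}]$ balls of radius $\delta$. By iteration, a subset of $\mathcal F$ of diameter at most $K\rho$, where $K\ge2$, has $\delta$-entropy at most

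$$Ck\{(\rho/\delta)^\alpha+\log K\}.\tag{7.2}$$

For $\mathcal F$ itself we may take $\log K\le C\ell$.

Fix a regular sample. Let $d$ be the design dimension of the vectors $v_j/\omega$, with $\Pi$ the full simplex. We claim that

$$d\le Ck\ell\,\omega^{-2(1-a)}.\tag{7.3}$$

This is clear if $d\le C\ell^4/\omega^2$. Otherwise apply Lemma 4.2 with $U$ empty, and choose an atomic density $g_j$ from each cell. The resulting vectors $w$ give at least $e^{d/1000}$ mixtures

$$f_0+\tfrac1{12}\sum_jw_j(g_j-f_0).\tag{7.4}$$

By (7.1) they are separated in norm by $c\omega\sqrt{d/(n\ell)}$. Then (7.2) gives $d/k\le C\{k\ell/(\omega^2d)\}^{\alpha/2}+C\ell$. Since $\alpha/(2+\alpha)=1-a$, this proves (7.3).

Let $r=K\rho$. The ball $\mathcal F(f_0,r)$ has norm diameter at most $Cr$. By contraction, it suffices to bound $E_\varepsilon\sup\langle\varepsilon,\mathbf v_f\rangle$ over this ball. We chain from $f_0$ through nets at dyadic scales $\delta$, from $Cr$ down to $\omega\rho$. By (7.1), a link at scale $\delta$ has length at most $C\sqrt n\,\delta$. By (7.2), the links contribute at most

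$$C\sum_\delta\sqrt{nk}\,\delta\,\{(\rho/\delta)^\alpha+\log K\}^{1/2}\le CkK\sqrt{\log K}.$$

What remains is a difference $\mathbf v_f-\mathbf v_g$ of length at most $C\omega\sqrt k$. Its projection on the subspace $\mathcal E$ contributes at most $C\omega\sqrt{kd}$. By (3.2) and Corollary 3.2(a), $|v_j^\perp|\le\sqrt2\,\omega d$ for every $j$. The orthogonal part therefore contributes at most $C\omega d\sqrt\ell+C$. By (7.3), these two contributions total at most

$$Ck\{\ell^{1/2}\omega^a+\ell^{3/2}\omega^{2a-1}\}+C\le Ck.$$

Irregular samples add at most 1 to $W(r)$. Thus $W(r)\le CkK\sqrt{\log K}$, which is below $nr^2/20=kK^2/20$ for a large constant $K$. Lemma 5.1 completes the proof. □

PROOF OF THEOREM 2.3. All members of $\mathcal F$ are within a factor $B$ of one another. So (7.1) remains true on a regular sample when $g$ replaces $f_0$ in the definition of $\mathbf v_f$.

For the lower bound we may assume $\hat d\ge C\ell^4$. Consider the mixtures (7.4), with $g$ in place of $f_0$ and with $\omega=1$. Their pairwise distances lie between two constant multiples of $\{\hat d/(n\ell)\}^{1/2}$. Let $\delta$ be $c_1$ times this quantity, with $c_1$ small. If $R_n(\mathcal F)<\delta^2/(32B)$, Lemma 5.3 gives

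$$\hat d/1000\le C(c_1^2\hat d/\ell+1)\log(C/c_1).$$

This is false for small $c_1$ and large $\hat d$. Hence $nR_n(\mathcal F)\ge c\hat d/\ell$.

For the upper bound, $(V\pi)^\perp$ is a convex combination of at most $N$ vectors of length at most $\sqrt2\,\hat d$. By Maurey's argument it lies within $(2\hat d)^{1/2}$ of an average of $\lceil\hat d\rceil$ of them. Combine these averages with the net of $\mathcal E$ used in Lemma 4.1. By (7.1), $\mathcal F$ is then covered by $\exp\{C(\hat d+1)\ell\}$ sets of squared norm diameter at most $C(\hat d+\ell^3)/n$. Divergences are bounded by a multiple of squared norms, so (5.4) gives the result. □

**8. Necessity of the ratio term.** The atomic densities may have spikes that carry almost no probability and yet steer the likelihood.

THEOREM 8.1. *There are absolute constants $c,C>0$ with the following property. Whenever $10\le b\le n/10$, there is a family of $n^3+1$ densities with a member $f_0\in\mathcal F_{2b}$ such that $R_n(\mathcal F)\le C/n$, while every estimator satisfying (1.1) has $EH^2(\hat f,f_0)\ge cb/n$.*

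PROOF. Let $x=(y,z)$ with $y=\pm1$ and $z\in\{1,\dots,n^3\}$, and use the uniform probability as dominating measure. Put $\eta^2=b/(10n)$, $f_0=1$, and

$$f_j(y,z)=(1+\eta y)\big(1-bn^{-3}+b\,1\{z=j\}\big),\qquad j=1,\dots,n^3.$$

We may take $F=2b$. A mixture with total weight $w$ on $f_1,\dots,f_{n^3}$ has $y$-marginal $1+w\eta y$, and it lies within $2bn^{-3}$ of this function in $L_1$. Estimating the law of $y$ by its frequencies therefore gives $R_n(\mathcal F)\le C/n$.

Under $f_0$, with probability at least $0.49$, the $z_i$ are distinct and $Y=\sum y_i\ge0$. On this event, $\log u\le u-1$ bounds the log likelihood of any such mixture by $w(\eta Y+1.1b)$. The uniform mixture of the $f_{z_i}$ has log likelihood at least

$$\eta Y-n\eta^2+n\log(1-bn^{-3}+b/n)\ge\eta Y+0.8b.$$

By concavity, (1.1) puts $\hat f$ within 1 of the maximal log likelihood. Its weight therefore satisfies $w\ge0.6$. Comparing the $y$-marginals gives $H^2(\hat f,f_0)\ge(w\eta)^2/4\ge cb/n$. □

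Thus the power of $B$ in (2.1) cannot be lowered, and without control of the ratios maximum likelihood can lose a power of $n$ even when $\ell=O(\log n)$. We do not claim that the powers of $\ell$ are sharp. In particular, when the minimax risk is within logarithmic factors of $1/n$, the theorems above establish optimality only up to such factors.
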